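# Boosting Juntas, Decision Trees, and DNFs under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical boosting needs a weak learner that works over many distributions. A weak learner for the uniform distribution alone can be boosted if the concept class is closed under XOR (Boneh and Lipton 1993; Prairie and Tan 2026). This leaves out juntas, decision trees, and DNF formulas, three central classes in learning from uniform random examples.

We prove boosting theorems for these classes, starting from any inverse-polynomial advantage. A polynomial-time weak learner for DNFs yields an exact learner for $O(\log n)$-juntas in time $n^{O(\alpha(n))}$, where $\alpha$ is the inverse Ackermann function. It also yields a strong learner for $O(\log n)$-term DNFs in time $n^{O(\alpha(n)^2)}$. A polynomial-time weak learner for decision trees yields a strong learner for depth-$d$ trees in time $\mathrm{poly}(n)\cdot 2^{\mathrm{poly}(d/\varepsilon)}$. For all three classes, weak and exact learning are equivalent in fixed-parameter tractable time.

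The results come from two new encodings of the target. The first turns biased bits into an $\eta$-nearly fair coin using a DNF of width $O(\alpha(1/\eta))$, which we show is optimal. The second hides a sparse parity behind copies of the target.

## 1 Introduction

Boosting shows that, in the distribution-free model, predicting slightly better than chance is as hard as predicting almost perfectly [Sch90]. Over a fixed distribution this can fail: under the uniform distribution, monotone functions are weakly but not strongly learnable in polynomial time [KLV94]. Any uniform-distribution booster must therefore use the structure of the concept class. Building on [BL93], Prairie and Tan showed that closure under short XORs is enough.

**Theorem ([PT26]).** *If a class is closed under $O(\log(1/\gamma)/\varepsilon)$-XOR, then a uniform-distribution weak learner with advantage $\gamma$ can be efficiently boosted to error $\varepsilon$.*

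For juntas, decision trees, and DNFs, this says nothing about standard weak learners, whose advantage is inverse polynomial in the size of the target. The XOR of $t$ copies of a size-$s$ tree can have size $s^t$, so the promised advantage drops to $s^{-Ct}$. If the target accepts a quarter of its inputs, a *constant* already has correlation $2^{-t}$ with this XOR. For every $t$, the weak learner may return that constant.

We replace the XOR code with encodings that force the weak learner to reveal something. Throughout, all learners receive only uniform random examples.

> **Theorem 1** (see Theorem 6 for the formal statement). Suppose DNF formulas are weakly learnable in polynomial time. Then $O(\log n)$-juntas are exactly learnable in time $n^{O(\alpha(n))}$, and $O(\log n)$-term DNFs are learnable to error $1/\mathrm{poly}(n)$ in time $n^{O(\alpha(n)^2)}$.

Three comments put Theorem 1 in context.

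**Hardness amplification at depth two.** The fastest algorithm we know of for $k$-juntas takes time about $n^{0.6k}$ [Val15]. By Theorem 1, worst-case hardness of $O(\log n)$-juntas for time $n^{O(\alpha(n))}$ already rules out predicting DNFs with any inverse-polynomial advantage. The XOR code gives such a conclusion only for deeper circuits.

**Why inclusion is not enough.** Juntas are small DNFs, and it is well known that a hypothesis beating the *best constant* reveals a relevant variable of a junta. A weak learner need only beat $\frac12$. A constant does so by $2^{-k}$ on every $k$-junta that is not exactly balanced. Even a balanced junta may become unbalanced once a discovered variable is fixed.

**The exponent.** The factor $\alpha(n)$ is necessary for every encoding of the form $G(f(x_1),\dots,f(x_T))$; see Remark 14.

### 1.1 Boosting Decision Trees and Juntas

The encoding behind Theorem 1 takes large ORs, which trees and juntas cannot afford. Our second result stays inside these smaller classes.

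> **Theorem 2** (see Theorem 8 for the formal statement). If decision trees are weakly learnable in polynomial time, then depth-$d$ trees are learnable to error $\varepsilon$ in time $\mathrm{poly}(n)\cdot 2^{O(d^4/\varepsilon^3)}$. Moreover, juntas, decision trees, and DNFs are weakly learnable in fixed-parameter tractable time if and only if they are exactly learnable in such time.

For constant $\varepsilon$, the first bound is polynomial up to depth $\log^{1/4}n$. Such trees can have far more than $\log n$ relevant variables, so Theorem 1 does not cover them. The classical unconditional bound is $n^{O(d)}$ [EH89].

Neither theorem gives a polynomial-time strong learner for *polynomial-size* trees or DNFs. That implication remains open.

### 1.2 Other Related Work

**Boosting by composition.** Besides [BL93, PT26], Feldman, Lee, and Servedio [FLS11] amplify the hardness of uniform-distribution learning using noise-sensitive combining functions. Applied to DNFs with inverse-polynomial advantage, these compositions increase the depth or run into the size problem above.

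**Stronger weak learners.** Jackson's DNF algorithm [Jac97] uses membership queries and boosts over smooth distributions. The distribution-specific boosters of [KK09, Fel10] require an agnostic weak learner. We assume no guarantee on noisy or non-uniform data.

**Acceptance probabilities of narrow formulas.** Akmal and Williams [AW21] and Tantau [Tan22] studied the satisfaction probabilities of bounded-width CNFs, and Tantau showed that these contain no infinite increasing sequence. Our width lower bound follows their method of disjoint clauses and hitting sets. We are not aware of an earlier construction matching it.

## 2 Technical Overview

**The standard approach.** A code-based booster runs the weak learner on an encoding of $f$ and list-decodes the hypothesis. This needs a code long enough to decode from the weak learner's advantage.

**Our approach.** We ask each decoding step for just one new relevant variable, as in [MOS04]. Let $J$ be the set of variables found so far, and *scramble* an example by resampling its coordinates outside $J$. Any efficient test that tells real examples from scrambled ones yields a relevant variable outside $J$ (Section 4). It remains to build such a test from the weak learner.

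### 2.1 Encoding with a Fair Coin

Fix the known variables. The labels of scrambled examples are then independent coins of some bias $p$. Suppose $G$ turns such coins into an almost fair coin. The weak learner predicts $G(f(x_1),\dots,f(x_T))$ on real examples, while nothing predicts it on scrambled ones.

If $f$ is a $k$-junta and $G$ is a DNF of width $w$, the encoding has roughly $2^{kw}$ terms. The bias of $G$ must be smaller than any fixed inverse polynomial in this size, so bias $2^{-O(w)}$ is useless. It turns out that the bias can be far smaller.

**Theorem 3** (see Theorem 5 for the formal statement). *For every $p\in(0,1)$ and $\eta>0$, some DNF of width $O(\alpha(1/\eta))$ accepts independent $p$-biased bits with probability $\frac12\pm\eta$. For $p=\frac14$, width $\Omega(\alpha(1/\eta))$ is necessary.*

The construction corrects its own error recursively. A small error is cancelled by a subformula that is rarely false. Such a subformula is an OR of many branches, and each branch can carry a further correction. Higher precision thus buys more corrections, which gives Ackermann's recurrence.

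### 2.2 Encoding with a Hidden Parity

For Theorem 2 we encode $f$ as $f(x_1)\cdots f(x_t)\cdot\chi_U(z)$, where $\chi_U$ is a random sparse parity. Any weak hypothesis for this function reveals $U$. Now run the same procedure on scrambled examples.

- If it stops finding $U$, we have our test.
- If it still finds $U$, it is learning a parity under heavy noise. By the reduction of [FGKP09], it can then find a Fourier coefficient of $f$ directly.

The copies of $f$ only have to supply enough noise for the second case. For juntas, this makes $t$ independent of the weak learner's advantage.

## 3 Preliminaries

**Notation.** Boolean values are $\pm1$, with $+1$ meaning true. A $p$-biased bit is true with probability $p$. Logarithms are base 2, and $H^{(j)}$ is the $j$-fold iterate of $H$. We write $\chi_S(x)=\prod_{i\in S}x_i$, $\hat f(S)=\mathbb E[f\chi_S]$, and
$$f_J(x)=\mathbb E[f\mid x_J]=\sum_{S\subseteq J}\hat f(S)\chi_S(x).$$

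A variable is relevant exactly when it lies in a set $S$ with $\hat f(S)\ne0$. A depth-$d$ tree has at most $2^d$ relevant variables and satisfies $\|\hat f\|_1\le2^d$. It has at most $4^d$ nonzero coefficients, each an integer multiple of $2^{-d}$ on a set of size at most $d$.

We regard a restriction $f|_\rho$ as a function of all $n$ variables. Its examples are obtained at cost $2^{|\rho|}$ by rejection sampling and then resampling the fixed coordinates.

**Ackermann's function.** Let $A_1(\ell)=2\ell$ and $A_{v+1}(\ell)=A_v^{(\ell)}(1)$, and let $\alpha(n)=\min\{v\ge2:A_v(v)\ge n\}$. The function $A_v(\ell)$ is nondecreasing in both arguments, and $A_2(\ell)=2^\ell$. Hence, for $v\geq2$,
$$A_{v+1}(v+1)=A_v(A_{v+1}(v))\ge2^{A_v(v)}.\tag{1}$$

**Learning definitions.** A *weak learner of cost $m$* runs in time $m$ on uniform examples of a target $F$ in its class. With probability at least $\frac23$, it outputs a circuit $h$ of size at most $m$ with $\mathbb E[hF]\ge1/m$. On arbitrary data, we stop it after $m$ steps and use a constant hypothesis if it has produced none.

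A weak learner is *polynomial* if, for a constant $C\ge1$, its cost is $(Ns)^C$ on $N$-variable DNFs with at most $s$ terms, or $(N2^K)^C$ on $N$-variable trees of depth at most $K$.

Our subroutines succeed "with high probability," meaning with probability $1-\beta$ at a $\mathrm{polylog}(1/\beta)$ overhead. We take $\beta$ small enough for a union bound over all calls.

**Fact (Goldreich–Levin [GL89, KM93]).** *Given $\theta>0$ and query access to $\varphi:\{\pm1\}^n\to[-1,1]$, one can output in time $\mathrm{poly}(n,1/\theta)$ a list that with high probability contains every $S$ with $|\hat\varphi(S)|\ge\theta$.*

## 4 Decoding from a Distinguisher

A *$J$-scrambled example* is obtained from $(x,f(x))$ by resampling the coordinates of $x$ outside $J$. It is a pair $(x,y)$ with $x$ uniform and $\mathbb E[y\mid x]=f_J(x)$. The next lemma combines Goldreich–Levin with Yao's hybrid argument, used as in [KL18].

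**Lemma 4.** *Let $f$ be Boolean with $\|\hat f\|_1\le L$, and let $\mathcal A$ be a test that runs in time $R$ on $R$ examples. There is a $\mathrm{poly}(n,R,L)$-time algorithm that, with high probability, outputs only relevant variables of $f$ outside $J$. If the acceptance probabilities of $\mathcal A$ on real and $J$-scrambled examples differ by at least $\frac1{10}$, then with high probability it outputs at least one.*

*Proof.* Choose $i\in[R]$ uniformly. Fill the positions before $i$ with real examples and those after $i$ with scrambled examples, and fix the coins of $\mathcal A$. As a function of the example $(x,y)$ in position $i$, the $0/1$ output of $\mathcal A$ has the form $\varphi_0(x)+y\varphi(x)$. Here $|\varphi|\le\frac12$, and we can evaluate $\varphi$ anywhere.

Let $\Delta=1/(20R)$. By telescoping, the average of $\mathbb E_x[(f-f_J)\varphi]$ over our choices has absolute value at least $2\Delta$. This quantity always lies in $[-1,1]$. So, with probability at least $\Delta$,
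$$\sum_{S\not\subseteq J}|\hat f(S)|\,|\hat\varphi(S)|\ge\Delta .$$

Put $\theta=\Delta/(2L)$. Sets with $|\hat\varphi(S)|<\theta$ contribute at most $\Delta/2$, and by Parseval there are at most $\theta^{-2}$ other sets. Thus some $S\not\subseteq J$ has both $|\hat\varphi(S)|\ge\theta$ and $|\hat f(S)|\ge\zeta:=\Delta\theta^2/2$.

Run Goldreich–Levin on $\varphi$. For each listed $S$, estimate $\hat f(S)$ to within $\zeta/3$, and output the elements of $S\setminus J$ if the estimate exceeds $\zeta/2$ in absolute value. Repeating the procedure $O(\log(1/\beta)/\Delta)$ times proves the lemma. ∎

## 5 Proof of Theorem 1

We use the following construction, whose proof is in Section 7.

**Theorem 5** (formal statement of Theorem 3).

(a) *Let $p\in(0,\frac12]$ and $M=\lfloor1/(4p^2)\rfloor$. Let $D\ge1$ and $w\ge4$ be integers with $A_{w-2}(w-2)\ge6D$. There is a monotone DNF $G$ of width at most $2w$, with at most $(6DM)^w$ terms and $4M(6D)^w$ variables, that accepts $p$-biased bits with probability $\frac12\pm2^{-D}$. For rational $p$, it can be built in time polynomial in $(6DM)^w$ and the bit length of $p$.*

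(b) *If a DNF of width $w$ accepts $\frac14$-biased bits with probability $\frac12\pm\frac1n$, then $w\ge\alpha(n)/2-2$.*

For $p>\frac12$, negate the input bits.

Call $f$ a *function of $k$ conjunctions* if its value is determined by the values of $k$ conjunctions of literals. This class contains $k$-juntas and $k$-term DNFs, and it is closed under negation and restriction.

**Theorem 6** (formal statement of Theorem 1). *Suppose DNFs have a polynomial weak learner. Then $k$-juntas are exactly learnable in time $\mathrm{poly}(n)\cdot2^{O(k\alpha(n))}$. Functions of $k$ conjunctions are learnable to error $\varepsilon$ in time $\mathrm{poly}(n)\cdot2^{O(k\alpha(n)^2)}\cdot\varepsilon^{-O(\alpha(n))}$.*

We may assume that $n$ is large, $1\le k\le n$, and $\varepsilon\ge2^{-n}$, since otherwise we can collect the whole truth table. The main step is to find one variable.

**Lemma 7.** *Suppose DNFs have a polynomial weak learner $\mathcal W$. Let $f$ be a function of $k$ conjunctions that takes each value with probability at least $\delta\ge4^{-n}$. Put $w=\alpha(n)+3$ and, for a large constant $c$,*
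$$D=\lceil c\,(\log n+w^2k+w\log(1/\delta))\rceil.$$
*Then a relevant variable of $f$ can be found with high probability in time $2^{O(D)}$. If $f$ is a $k$-junta, $w^2k$ may be replaced by $wk$.*

*Proof.* **Structure of $f$.** Expand $f$ as a multilinear polynomial in the $0/1$ indicators of its conjunctions. A monomial of degree $j$ has coefficient at most $2^j$ in absolute value and Fourier $1$-norm at most $1$. Hence $\|\hat f\|_1\le3^k$.

Consider the tree that always reads an unread variable of the first undetermined conjunction. At each node, one answer falsifies that conjunction, and a path contains at most $k$ such answers. Cut the tree off at depth $D$ to get a function $f'$. A leaf is determined by the positions of its falsifying answers, so the number of leaves is at most
$$V:=\sum_{i\le k}\binom Di\le(eD/k)^k.$$
Thus $f'$ and its negation have $V$-term DNFs, and $\Pr[f\ne f']\le V2^{-D}$. For a junta, take $f'=f$ and $V=2^k$ instead.

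**The encoding.** Compute an estimate $p$ of $\Pr[f=1]$ to within $2^{-D}$. Negating $f$ if necessary, we have $\delta/2\le p\le\frac12$, so $M\le\delta^{-2}$. By (1), $A_{w-2}(w-2)\ge2^n\ge6D$.

Let $G$ be given by Theorem 5(a), and let $T$ be its number of variables. The function
$$F'(x_1,\dots,x_T)=G(f'(x_1),\dots,f'(x_T))$$
has $N=nT$ variables and a DNF with at most $s=(6DMV^2)^w$ terms. The cost $m=(Ns)^C$ of $\mathcal W$ satisfies $m\ge\max(n,T,V)$ and
$$\log m=O\big(\log n+w\log(1/\delta)+w\log D+w\log V\big),$$
where the hidden constant depends only on $C$.

Each of the four terms is $O(D/\sqrt c)$:

- The first two are at most $D/c$.
- For the third, $D\ge cw^2$ gives $w\log D\le\sqrt{D/c}\,\log D$.
- For the fourth, $D/k\ge cw^2$ gives $w\log V\le k\sqrt{D/(ck)}\,\log(eD/k)$. In the junta case, $w\log V=wk\le D/c$.

We fix $c$ so that $2^D\ge m^{10}$.

**The test.** Turn each block of $T$ examples $(x_j,y_j)$ into the example $((x_1,\dots,x_T),G(y_1,\dots,y_T))$. Run $\mathcal W$ on $m$ blocks. Accept if its hypothesis has empirical correlation at least $1/(2m)$ with the labels of $m^3$ further blocks.

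Suppose the examples are real. The test uses at most $2m^4$ of them, so $f$ and $f'$ agree on all of them except with probability $2m^4V2^{-D}=o(1)$. By the guarantee of $\mathcal W$ on $F'$ and Hoeffding's inequality, the test accepts with probability at least $\frac23-o(1)$.

Suppose the examples are $\emptyset$-scrambled. Then each block's label is independent of its instance. The bias of the bits $y_j$ is within $2^{-D}$ of $p$, so this label has mean at most $2(T+1)2^{-D}\le1/(4m)$ in absolute value. No hypothesis has correlation above $1/(4m)$, and the test accepts with probability $o(1)$.

Lemma 4 with $J=\emptyset$ now finds a relevant variable in time $2^{O(D)}$. ∎

*Proof of Theorem 6.* For a $k$-junta, maintain a set $J$ of relevant variables. A nonconstant restriction takes each value with probability at least $2^{-k}$. So we can find an assignment to $J$ that leaves $f$ nonconstant, if one exists. Apply Lemma 7 to that restriction with $\delta=2^{-k}$, and add the resulting variable to $J$. After at most $k$ rounds every restriction is constant, and we read off the truth table. Here $D=O(\log n+k\alpha(n))$.

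For a function of $k$ conjunctions, grow a decision tree from the root. At each node, estimate the probability of the minority value to within $\varepsilon/8$. If the estimate is at most $3\varepsilon/8$, make the node a leaf with the empirical majority label. Otherwise, branch on the variable found by Lemma 7 with $\delta=\varepsilon/4$. Stop at depth $D'=O(k+\log(1/\varepsilon))$.

Each branching variable is relevant to the current restriction, so it occurs in a conjunction that is not yet falsified. One of its two values falsifies that conjunction. A random input therefore reaches depth $D'$ with probability at most $\Pr[\mathrm{Bin}(D',\frac12)\le k]\le\varepsilon/2$. The other leaves contribute error at most $\varepsilon/2$. The total time is $2^{O(D+D')}$. ∎

## 6 Proof of Theorem 2

**Theorem 8** (formal statement of Theorem 2).

(a) *If decision trees have a polynomial weak learner, then depth-$d$ trees are learnable to error $\varepsilon$ in time $\mathrm{poly}(n)\cdot2^{O(d^4/\varepsilon^3)}$.*

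(b) *Suppose $K$-juntas on $N$ variables have a weak learner of cost $m(N,K)$, and put $t=k2^k$. Then $k$-juntas are exactly learnable in time polynomial in $n$, $2^k$, and $m(n(t+1),k(t+1))$.*

(c) *Parameterize juntas by their number of relevant variables, trees by depth, and DNFs by their total number of literals. If one of these classes has a weak learner of cost $g(K)\,\mathrm{poly}(N)$ for a computable $g$, then all three are exactly learnable in time of this form. The converse also holds.*

The proof rests on two lemmas. The first analyzes the hidden-parity encoding.

**Lemma 9.** *Let $f$ be a depth-$d$ tree with a relevant variable outside $J$, and suppose we can evaluate $f_J$. Let $\mathcal W$ be a weak learner of cost $m$ for the functions*
$$F_U(X,z)=f(x_1)\cdots f(x_t)\,\chi_U(z),\qquad X=(x_1,\dots,x_t),\quad U\subseteq[n],\ |U|\le d.$$
*Write $b(X)=\prod_jf_J(x_j)$, and suppose that*
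$$\Pr_X\big[|b(X)|>2^{-d}\big]\le\frac1{100m}.\tag{2}$$
*Then a relevant variable outside $J$ can be found with high probability using $\mathrm{poly}(n,t,m,2^d)$ time and evaluations of $f_J$. On any depth-$d$ tree, the algorithm obeys the same time bound and with high probability outputs only relevant variables.*

Condition (2) fails if the known variables determine $f$ too often. The second lemma finds a subcube on which they almost never come close to doing so.

**Lemma 10.** *Let $f$ be a depth-$d$ tree on which $\mathrm{sign}(f_J)$ has error at least $\varepsilon$. For every integer $Q\ge1$, there is a restriction $\rho$ of at most $8Qd^2/\varepsilon^2$ variables of $J$ such that*
$$\mathbb E\big[|(f|_\rho)_J|^Q\big]\le2(1-\varepsilon/4)^Q.$$

*Proof of Theorem 8.* (a) It suffices to reach error $2\varepsilon$. Maintain a set $J$ of relevant variables, so $|J|\le2^d$. Compute $f_J$ exactly by estimating its $2^{O(d^2)}$ coefficients of degree at most $d$ and rounding to multiples of $2^{-d}$.

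Estimate the error of $\mathrm{sign}(f_J)$ to within $\varepsilon/2$, and output this hypothesis if the estimate is at most $3\varepsilon/2$. Otherwise its error is at least $\varepsilon$. In that case, set
$$Q=\lceil(32C+56)d/\varepsilon\rceil,\qquad t=\lceil\max(8d/\varepsilon,\ (\log n)/d)\rceil .$$
The functions $F_U$ have $n(t+1)$ variables and depth at most $d(t+1)$. Since $n\le2^{dt}$, the cost of $\mathcal W$ is
$$m\le2^{4Cdt}\le\mathrm{poly}(n)\cdot2^{O(d^2/\varepsilon)}.$$

Let $\rho$ be given by Lemma 10. As $\varepsilon Q/4\ge3$, we have $2(1-\varepsilon/4)^Q\le2^{-\varepsilon Q/4}<1$. In particular, $f|_\rho$ has a relevant variable outside $J$. Define $b$ from $f|_\rho$. Markov's inequality gives
$$\Pr\big[|b(X)|>2^{-d}\big]\le2^{dQ-\varepsilon Qt/4}\le2^{-\varepsilon Qt/8}\le2^{-(4C+7)dt}\le\frac1{100m}.$$
So Lemma 9 applies to $f|_\rho$.

We do not know $\rho$, so we try all $2^{O(d^4/\varepsilon^3)}$ restrictions of at most $8Qd^2/\varepsilon^2$ variables of $J$. This enlarges $J$, which can happen at most $2^d$ times.

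(b) Proceed as for juntas in Theorem 6, using Lemma 9 with $d=k$. Suppose $\rho$ fixes all of $J$ and $f|_\rho$ is nonconstant. Then $(f|_\rho)_J$ is a constant of absolute value at most $1-2^{1-k}$, which we compute by estimating and rounding. Hence $|b(X)|\le e^{-2k}$ for every $X$, and (2) holds for every $m$. Each $F_U$ is a $k(t+1)$-junta.

(c) A member of any of the three classes belongs to the other two, with parameter bounded by a computable function of its own parameter. So the first claim follows from (b). The converse holds because an exact learner is a weak learner. ∎

### 6.1 Proof of Lemma 9

Define a procedure $\mathsf{List}$ on $m$ examples of the form $((X,z),y)$. It runs $\mathcal W$ to obtain $h$ and draws $10m$ random values of $X$. For each one, it runs Goldreich–Levin on $h(X,\cdot)$ with threshold $1/(2m)$ and failure probability $0.01$. It returns the union of the lists.

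If $\mathbb E[hF_U]\ge1/m$, then $\mathbb E_X|\widehat{h(X,\cdot)}(U)|\ge1/m$. So at least a $1/(2m)$ fraction of the values of $X$ meet the threshold at $U$. On examples of $F_U$, the output therefore contains $U$ with probability at least $\frac23(1-e^{-5}-0.01)>0.6$.

Fix $S\not\subseteq J$ with $\hat f(S)\ne0$. Let $\mathcal A$ be the following test.

1. Choose a uniformly random set $U$ of size $|S|$.
2. Turn each of $m$ blocks of $t$ examples $(x_j,y_j)$ into $((X,z),\,y_1\cdots y_t\,\chi_U(z))$, with a fresh uniform $z$.
3. Accept if the output of $\mathsf{List}$ contains $U$.

On real examples, $\mathcal A$ accepts with probability above $0.6$.

**Case 1: $\mathcal A$ accepts $J$-scrambled examples with probability at most $0.5$.** Then Lemma 4 finds the variable we need.

**Case 2: it accepts them with probability above $0.5$.** Then $\mathsf{List}$ finds a random $U$ of size $|S|$, with probability above $0.5$, from independent examples in which $(X,z)$ is uniform and
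$$\mathbb E[y\mid X,z]=b(X)\chi_U(z).\tag{3}$$
We simulate such examples with $U$ a random relabeling of the unknown $S$.

First we isolate $S$ by the projection of [FGKP09]. Draw uniform $v_1,\dots,v_{2d+7}\in\{\pm1\}^n$ and put $\sigma_i=\chi_S(v_i)$. Any other set gives the same signs with probability $2^{-2d-7}$. So with probability above $0.99$, no other set in the support of $\hat f$ does. Assume this holds.

Given an example $(x,f(x))$, choose a uniform subset $I\subseteq[2d+7]$. Put $z'=x\prod_{i\in I}v_i$, with the product taken coordinatewise, and $y'=f(x)\prod_{i\in I}\sigma_i$. Then $z'$ is uniform and independent of $I$, and
$$\mathbb E[y'\mid z']=\sum_{S'}\hat f(S')\chi_{S'}(z')\prod_i\frac{1+\sigma_i\chi_{S'}(v_i)}2=\hat f(S)\chi_S(z').$$
Apply one uniformly random permutation $\pi$ to the coordinates of every $z'$, and call the result $z$. This replaces $S$ by the uniformly random set $U=\pi(S)$.

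Next, draw a uniform $X$ for each example. If $|b(X)|\le2^{-d}$, then $|b(X)|\le|\hat f(S)|$, and we let $y$ be $y'$ times an independent sign of mean $b(X)/\hat f(S)$. This gives exactly (3). Otherwise we set $y$ arbitrarily. By (2), the latter happens for some example with probability at most $0.01$.

So $\mathsf{List}$ returns $\pi(S)$ with probability at least $0.48$. We apply $\pi^{-1}$ to each listed set, determine its coefficient in $f$ by estimating and rounding, and keep the sets whose coefficient is nonzero.

The two cases need to know only $|S|$, the signs $\sigma_i$, and the value $\hat f(S)$. There are $2^{O(d)}$ possibilities. We run both cases with all of them, and repeat to amplify the success probability. Every variable we output comes from a verified nonzero coefficient. ∎

### 6.2 Proof of Lemma 10

We fix the frequently read variables and then bound a moment by revealing one run of the tree at a time. Both steps are familiar; compare [Unr07, IK10].

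Fix a depth-$d$ tree for $f$ and let $\tau=\varepsilon/(4Qd)$. Given a uniform input $x$, build $\rho$ as follows. While some free variable $i\in J$ is read with probability above $\tau$ conditioned on $\rho$, fix the first such variable to $x_i$.

Each chosen variable lies on the path of $x$ with conditional probability above $\tau$, and that path has at most $d$ variables. Hence $\mathbb E|\rho|\le d/\tau$. By Markov's inequality, $|\rho|>8Qd^2/\varepsilon^2$ with probability at most $\varepsilon/2$.

Let $\mu_\rho\le\frac12$ be the probability of the minority value of $f|_\rho$. The rule that predicts the majority value depends only on $x_J$, and $\mathrm{sign}(f_J)$ is the best such rule. So $\mathbb E\mu_\rho\ge\varepsilon$, which gives $\Pr[\mu_\rho\ge\varepsilon/2]\ge\varepsilon$. We may therefore fix an outcome $\rho$ with $|\rho|\le8Qd^2/\varepsilon^2$ and $\mu_\rho\ge\varepsilon/2$.

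For $y\in\{\pm1\}$, let $P_y(x)=\Pr[f|_\rho=y\mid x_J]$. Then $\mathbb E[P_y^Q]$ is the probability that $Q$ runs of the restricted tree all output $y$, when the runs share $x_J$ and are otherwise independent.

Condition on the paths of the earlier runs. These expose at most $Qd$ free variables of $J$. Couple the next run with one in which the exposed variables are resampled. The two agree unless the resampled run reads an exposed variable, which has probability at most $Qd\tau=\varepsilon/4$. The resampled run has a uniform input, so the next run outputs $y$ with probability at most $1-\varepsilon/2+\varepsilon/4$.

Thus $\mathbb E[P_y^Q]\le(1-\varepsilon/4)^Q$. The lemma follows because $|(f|_\rho)_J|^Q=|P_1-P_{-1}|^Q\le P_1^Q+P_{-1}^Q$. ∎

## 7 A Fair Coin from a Narrow DNF

### 7.1 Proof of Theorem 5(a)

An OR of $M$ disjoint ANDs of two $p$-biased bits is true with probability $q=1-(1-p^2)^M$. Since $Mp^2\in[\frac18,\frac14]$, we have $q\in[\frac19,\frac14]$. Put
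$$r=1-q,\qquad\kappa=q/r,\qquad\Lambda=6D.$$
Then $1+\kappa=1/r$, $\kappa\le r$, and $r^\Lambda\le(8/9)^{6D}\le2^{-D}$.

For a formula $g$ on $q$-biased bits, let $u(g)$ be the probability that $g$ is false. The following procedure approximates a target $a\in[0,1]$ from below by $u(g)$.

> $\mathsf{Build}(j,a)$:
>
> 1. If $j=0$ or $a\le r^\Lambda$, return the constant true.
> 2. Let $\nu\in[\Lambda]$ satisfy $r^\nu<a\le r^{\nu-1}$. Define $e_0\in(0,1]$ by $a=r^\nu(1+\kappa e_0)$.
> 3. For $i=1,\dots,\nu$, let $g_i=\mathsf{Build}(j-1,e_{i-1})$ and $e_i=\dfrac{e_{i-1}-u(g_i)}{1+\kappa u(g_i)}$.
> 4. Return $\bigvee_{i=1}^\nu(z_i\wedge g_i)$, where the $z_i$ are new variables and the $g_i$ use disjoint variables.

Define $B_0(\ell)=\ell$ and $B_{j+1}(\ell)=\ell+1+B_j^{(\ell+1)}(0)$. Each $B_j$ is nondecreasing and satisfies $B_j(\ell)\ge\ell$.

**Claim 11.** *If $0\le a\le r^\ell$ for an integer $\ell\ge0$, then $g=\mathsf{Build}(j,a)$ satisfies*
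$$0\le a-u(g)\le r^{\min(B_j(\ell),\Lambda)}.$$

*Proof.* We induct on $j$. The claim is immediate if the procedure returns in step 1.

Otherwise $\nu\ge\ell+1$. Let $b_i=B_{j-1}^{(i)}(0)$. Starting from $e_0\le1$ and applying the inductive hypothesis to $g_1,\dots,g_\nu$ in turn, we get
$$0\le e_i\le e_{i-1}-u(g_i)\le r^{\min(b_i,\Lambda)}.$$
Step 3 ensures that $1+\kappa e_{i-1}=(1+\kappa u(g_i))(1+\kappa e_i)$. Therefore
$$u(g)=\prod_{i=1}^\nu\big(r+q\,u(g_i)\big)=r^\nu\prod_{i=1}^\nu\big(1+\kappa u(g_i)\big)=\frac a{1+\kappa e_\nu}.$$
It follows that
$$0\le a-u(g)\le a\kappa e_\nu\le r^{\ell+1+\min(b_{\ell+1},\Lambda)}\le r^{\min(B_j(\ell),\Lambda)}.\qquad∎$$

**Claim 12.** *For every $v\ge1$, we have $B_{v+2}(1)\ge A_v(v)$.*

*Proof.* The recurrence gives $B_j(0)=j$ and $B_2(\ell)=2\ell+2\ge A_1(\ell)$. If $B_{v+1}\ge A_v$ on the positive integers, then
$$B_{v+2}(\ell)\ge B_{v+1}^{(\ell)}(v+1)\ge A_v^{(\ell)}(1)=A_{v+1}(\ell).$$
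So $B_{v+1}\ge A_v$ for all $v$, and $B_{v+2}(1)\ge B_{v+1}(v+1)\ge A_v(v)$. ∎

Now take $g=\mathsf{Build}(w,\frac12)$. We have $\frac12\le r$, and Claim 12 gives $B_w(1)\ge\Lambda$. By Claim 11, $|u(g)-\frac12|\le2^{-D}$.

Expanded as a DNF, $g$ has width at most $w$, at most $\Lambda^w$ terms, and at most $2\Lambda^w$ variables. Replacing each variable by an OR of $M$ ANDs of two new bits gives $G$ with the stated bounds. For rational $p$, every number in the procedure has bit length polynomial in $\Lambda^w$ and the bit length of $q$, so the arithmetic can be done exactly. ∎

### 7.2 Proof of Theorem 5(b)

We first note that a shallow decision tree cannot be almost fair.

**Claim 13.** *On $\frac14$-biased bits, the acceptance probability of a tree of depth at most $\lambda$, where $\lambda\ge1$, differs from $\frac12$ by at least $4^{-\lambda}$.*

*Proof.* Multiply all leaf probabilities by $4^\lambda$. The leaf reached by answering true to every query gives an integer congruent to $1$ modulo $3$. Every other leaf gives a multiple of $3$. But $4^\lambda/2\equiv2\pmod3$. ∎

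Given a DNF of width $w$, we grow a decision tree whose leaves carry its restrictions. Each leaf has a *rank* that bounds the width of its DNF, and the root has rank $w$. We also keep an integer $\lambda$, initially $w+4$, that bounds the depth and the number of leaves.

Call a leaf *settled* if its DNF is constant or contains $(2\lambda+1)4^w$ terms on pairwise disjoint variables. While some leaf is unsettled, split it by querying all variables in a maximal family of disjoint terms. Every term contains one of these variables, so the new leaves get rank one lower.

A split queries fewer than $\lambda(2\lambda+1)4^\lambda$ variables. The bounds on depth and leaves are therefore preserved if we replace $\lambda$ by $\psi(\lambda)=2^{2^{2^\lambda}}$ after each split.

Define $H_0=\psi$ and $H_j(\lambda)=H_{j-1}^{(\lambda+1)}(\lambda)$. Consider a stretch of consecutive splits, all of rank at most $j$, that starts at parameter $\lambda$. We claim that it is finite and ends at some $\lambda'$ with $\psi(\lambda')\le H_j(\lambda)$.

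For $j=0$ the stretch is empty. For $j\ge1$, it creates no leaf of rank $j$, so it splits at most $\lambda$ such leaves. These splits divide it into at most $\lambda+1$ stretches of rank at most $j-1$, and the claim follows by induction.

The process thus ends with every leaf settled and $\psi(\lambda)\le H_w(w+4)$. A nonconstant settled DNF is false with probability at most $e^{-(2\lambda+1)}\le4^{-\lambda}/2$. Replace all of these by true and apply Claim 13. The acceptance probability of the original DNF differs from $\frac12$ by at least
$$4^{-\lambda}/2\ge1/\psi(\lambda)\ge1/H_w(w+4).$$

Finally, for $\lambda\ge4$ we have $\psi(\lambda)\le A_4(\lambda)$ and
$$A_v^{(\lambda+1)}(\lambda)\le A_{v+1}(2\lambda+1)\le A_{v+1}(A_{v+2}(\lambda-1))=A_{v+2}(\lambda).$$
By induction, $H_w(w+4)\le A_{2w+4}(2w+4)$. A difference of at most $1/n$ therefore forces $\alpha(n)\le2w+4$. ∎

**Remark 14 (Optimality of the encoding).** Let $k\ge6$ be even, and let $f$ be the AND of two disjoint parities of $k/2$ variables, so $\Pr[f=1]=\frac14$. Let $F=G(f(x_1),\dots,f(x_T))$ for any Boolean function $G$. Suppose no constant predicts $F$ with accuracy above $\frac12+\frac1n$.

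By Theorem 5(b), $G$ has an accepted input $y$ all of whose certificates have size at least $w:=\alpha(n)/2-2$. A term of a DNF for $F$ that meets $\prod_jf^{-1}(y_j)$ must therefore make $f$ constant on at least $w$ blocks. It fixes at least $k/2$ variables in each of them, so it covers at most a $(4\cdot2^{-k/2})^w$ fraction of that set. Hence $F$ needs $2^{\Omega(k\alpha(n))}$ terms, matching the exponent for juntas in Theorem 6.
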